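# Submodular bandits with spare slots: sharp thresholds for bounded regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that plays two arms and keeps the better reward can compete with the best single arm with regret that does not grow with time. We determine how many arms per round are needed for the same guarantee against the best *set of $m$ arms*. For coverage rewards, which include click feedback and the maximum of arbitrary rewards, the answer is $m+\sqrt{m\ln m}\pm O(\sqrt m)$. For general monotone submodular rewards it is $3m/2$, up to one slot. Above these thresholds, regret is bounded on every fixed reward sequence. Below them, it grows as $\sqrt T$ even on i.i.d. inputs. We also show that for submodular rewards and a large number $n$ of arms, $\Theta(m^2\log n)$ slots are necessary and sufficient to make the bound polynomial in $n$.

## 1 Introduction

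Many learning systems repeatedly choose a small set of alternatives and benefit from the set as a whole. A search engine succeeds if one of its results is clicked, and a portfolio of solvers is as good as its best member on the current input. Such systems usually observe only the alternatives they have chosen. If a system has the same number of slots as its benchmark, then its worst-case regret after $T$ rounds is of order $\sqrt T$.

A few additional slots can remove this growth altogether. Bhaskara et al. (2023) showed that two probes per round give horizon-independent regret against the best single expert, and asked what is possible for adversarial bandits. Guan (2026) obtained horizon-independent regret with bandit observations, again against the best single arm.

Much less is known when the benchmark is a set of $m>1$ arms. Falck and Orton (2022) studied the trade-off between slots and regret for this benchmark. With full information, they obtain regret $O(m\log T\log n)$ using $m\lceil\ln T\rceil^2$ slots, so both quantities grow with $T$. For the maximum of rewards, one can treat every $m$-set as an arm and apply the two-probe result, which uses $2m$ slots. This leaves open how many slots are actually needed.

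**Our contributions.** We answer this question for the two standard classes of rewards.

First, for coverage rewards we show that $\sqrt{m\ln m}\pm O(\sqrt m)$ spare slots are necessary and sufficient for bounded regret. Thus a vanishing fraction of spare capacity is enough. The threshold is caused by the limited feedback, since with full information one spare slot suffices.

Second, for general monotone submodular rewards we show that regret is bounded with more than $3m/2$ slots, and grows as $\sqrt T$ with fewer.

Both upper bounds come from one algorithm. It shows a candidate set at the top of the list, and uses the spare slots to measure what a rival set would add. The rival does not fit into these slots, so the measurement is biased. However, the spare slots also earn a surplus, and bias and surplus both scale with the rival's marginal value. The threshold is the point at which the surplus overtakes the bias. Both lower bounds come from one construction, which shows that this comparison is unavoidable.

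Finally, we study the size of the regret bound. For a fixed number of slots above the threshold it is $n^m$, up to a factor $O(\log n)$. For submodular rewards it drops to $O(mn\log n)$ with $O(m^2\log n)$ slots, and this number of slots is tight up to a constant factor.

Our results are information-theoretic. The algorithm keeps a counter for every $m$-set, so it is efficient only for small $m$.

**Map of the paper.** Section 2 reviews related work, Section 3 defines the model, and Section 4 states the results. Section 5 collects tools from prior work. The algorithm is in Section 6, and the upper bounds are derived in Section 7. A lemma on polynomials and the lower bounds are proved in Sections 8 and 9.

## 2 Related work on bandits with set-valued actions

**Ranked and submodular bandits.** Radlinski et al. (2008) and Streeter and Golovin (2008) run one bandit algorithm per slot, and compete with a $1-1/e$ fraction of the optimum. We use their construction in Section 7.3. Slivkins et al. (2013) split the disagreement between two documents into two one-sided events, and control each by conditioning on one document being skipped. We use the same split for sets, in Equation (1). Exact regret with equal budgets and non-linear rewards is studied by Han et al. (2021) and Cesa-Bianchi and Papini (2026).

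**Extra probes.** The closest works are Falck and Orton (2022), Bhaskara et al. (2023) and Guan (2026). The idea that the surplus from extra probes can pay for learning comes from this line of work. In the horizon-independent bounds of the last two papers, two candidates fit into one round and can be compared directly. Our thresholds lie in the range where they do not fit.

**Approximate inclusion–exclusion.** Linial and Nisan (1990) and Kahn et al. (1996) asked how well the probability of a union of $m$ events is determined by their $r$-wise intersections. The answer is governed by the degree needed to approximate the OR function with error $\eta$, which is $\Theta(\sqrt{m\log(1/\eta)})$ (see also Buhrman et al., 1999). We need the leading constant, and a version with non-uniform error. We obtain both from discrete Chebyshev polynomials; Krasikov (2004) makes a related use of discrete orthogonal polynomials.

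**Lower bounds.** Turning inapproximability by polynomials into two distributions with matching moments is a standard device (e.g., Wu and Yang, 2016). The functions in Section 9.3 follow Nemhauser and Wolsey (1978).

## 3 Problem formalization: bandits with spare slots

**Rewards.** There are $n$ arms. Let $\mathsf{Sub}$ be the class of monotone submodular functions $f:2^{[n]}\to[0,1]$ with $f(\emptyset)=0$.

The *click function* of a set $Y\subseteq[n]$ is $S\mapsto\mathbf 1[S\cap Y\ne\emptyset]$. The class $\mathsf{Cov}\subseteq\mathsf{Sub}$ of *coverage functions* is the convex hull of the click functions. It contains $S\mapsto\max_{a\in S}w_a$ for every $w\in[0,1]^n$: average the click functions of $\{a:w_a>u\}$ over $u\in[0,1]$.

**Protocol.** Fix $1\le m<n$ and $k\ge m$. An adversary fixes functions $f_1,\dots,f_T$ in advance. In round $t$ the algorithm outputs a list of at most $k$ arms, possibly with repetitions. It earns $f_t(S_t)$, where $S_t$ is the set of listed arms. Its *regret* is
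$$\max_{|A|=m}\sum_{t=1}^T f_t(A)-\mathbb E\sum_{t=1}^T f_t(S_t).$$
We call the $m$-subsets of $[n]$ *candidates*, and write $N=\binom nm$. Note that $N>m$.

**Feedback.** Under *prefix feedback*, the algorithm observes $f_t$ on every prefix of its list. For a click function, this is the position of the first click. Under *subset feedback*, it observes $f_t$ on every subset of $S_t$. For the maximum of rewards, this is the usual semi-bandit feedback. Our bandit algorithms need only prefix feedback, and our lower bounds allow subset feedback.

### 3.1 Marginal values

Write $f(B|A)=f(A\cup B)-f(A)$. For $f\in\mathsf{Sub}$ and all sets $A,A',B$,
$$f(B)-f(A)=f(B|A)-f(A|B),\tag{1}$$
$$f(B|A')\le f(A|A')+f(B|A).\tag{2}$$
Inequality (2) holds because $f(B|A')\le f(A\cup B|A')=f(A|A')+f(B|A\cup A')$.

Fix $1\le r\le m$ and candidates $A,B$. To *probe $B$ under $A$* is to list the arms of $A$, followed by the first $r$ arms of a uniformly random ordering $b_1,\dots,b_m$ of $B$. Prefix feedback reveals the increments
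$$d_j=f(\{b_j\}\,|\,A\cup\{b_1,\dots,b_{j-1}\}),\qquad j\le r.$$
The expected *surplus* is $g_f(B|A)=\mathbb E[d_1+\dots+d_r]$. It satisfies
$$\tfrac rm\,f(B|A)\le g_f(B|A)\le f(B|A).\tag{3}$$
Indeed, define $d_j$ in the same way for all $j\le m$. These increments are non-negative and sum to $f(B|A)$. Their expectations are non-increasing, by submodularity and symmetry.

### 3.2 One spare slot: a running example

Suppose two disjoint candidates satisfy the same users, except for two small groups. The first group has frequency $\epsilon$, and each of its members likes one random arm of $A_1$. The second has frequency $\epsilon/m$, and its members like all arms of $A_2$.

Then $A_1$ is better by almost $\epsilon$. But if we probe either candidate under the other with $r=1$, the spare slot is clicked with the same probability $\epsilon/m$. This slot neither identifies the better candidate nor makes up for choosing the worse one. More spare slots help in both respects.

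## 4 Thresholds for bounded regret

**Theorem 1 (coverage rewards).**

(a) *If $k\ge m+\sqrt{m\ln(17m)}$, then some algorithm has regret at most $e^{O(\sqrt m\,\log^{3/2}(2m))}\,N\log N$ on every sequence from $\mathsf{Cov}$, for all $T$.*

(b) *If $k\le m+\sqrt{m\ln m}-4\sqrt m$ and $n\ge2m$, then for every $T$, every algorithm has expected regret at least $\sqrt T/(3200\,m^5)$ on some i.i.d. sequence of click functions.*

**Theorem 2 (submodular rewards).**

(a) *If $k>3m/2$, then some algorithm has regret $O(m^5N\log N)$ on every sequence from $\mathsf{Sub}$, for all $T$.*

(b) *If $k<3m/2$ and $n\ge2m^2$, then for every $T$, every algorithm has expected regret at least $\sqrt T/(3200\,m^6)$ on some i.i.d. sequence from $\mathsf{Sub}$.*

The exponent of $T$ in the lower bounds is tight, because one can run an ordinary bandit algorithm on the $N$ candidates. The next theorem concerns the factor $N$.

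**Theorem 3 (size of the bound).**

(a) *There is an absolute constant $C$ such that if $k\ge Cm^2\ln n$, then some algorithm has regret $O(mn\log n)$ on every sequence from $\mathsf{Sub}$, for all $T$.*

(b) *Let $k\le n$ and $j\in[m]$. Every algorithm has regret at least*
$$\tfrac12\,e^{-k/(m-j+1)}\,\min\Big\{T,\ \Big\lfloor\frac{(n/k)^j}{2\binom mj}\Big\rfloor\Big\}$$
*on some constant sequence from $\mathsf{Sub}$. For $j=m$, the sequence is from $\mathsf{Cov}$.*

Taking $j=m$ shows that the factor $n^m$ is necessary for fixed $m$ and $k$. Taking $j=\lceil m/2\rceil$ gives regret at least $n^{m/8}/8$ for large $T$, whenever $k\le\min\{\sqrt n/4,\ (m^2\ln n)/16\}$. So the number of slots in part (a) has the right order.

**Where $\sqrt{m\ln m}$ comes from.** Suppose a user likes no arm of $A$ and $x$ arms of $B$. The expectation of any statistic of $r$ probes is a polynomial of degree at most $r$ in $x$. Such a polynomial can approximate $\mathbf 1[x\ge1]$ with relative error about $e^{-r^2/(2m)}$. By (3), the relative surplus is at least $r/m$. The two quantities cross at $r\approx\sqrt{m\ln m}$.

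## 5 Algorithms from prior work

**Exp3.** We use Theorem 3.1 of Auer et al. (2002). Fix $K$ actions, a table of rewards in $[0,1]$, and $\gamma\in(0,1]$. Let $G_{\max}$ be the total reward of the best action. Then the expected total reward of Exp3 with parameter $\gamma$ is at least
$$(1-(e-1)\gamma)\,G_{\max}-\frac{K\ln K}\gamma\ \ge\ (1-2\gamma)\,G_{\max}-\frac{K\ln K}\gamma.\tag{4}$$

**Full information.** For comparison, we adapt the two-sample idea of Bhaskara et al. (2023).

**Proposition 4.** *If all of $f_t\in\mathsf{Sub}$ is revealed after each round, then $m+1$ slots suffice for regret $m\ln N$.*

*Proof.* Run exponential weights on the candidates with learning rate $1/m$. Let $p_t$ be its distribution, and let $\sigma_t^2$ be the variance of $f_t$ under $p_t$. Applying $e^y\le1+y+y^2$ to the centered rewards in the usual potential argument bounds its regret by $m\ln N+\frac1m\sum_t\sigma_t^2$.

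Now draw $A,B$ independently from $p_t$, and probe $B$ under $A$ with $r=1$. By (3), the expected surplus is at least
$$\tfrac1m\,\mathbb E\,(f_t(B)-f_t(A))_+\ \ge\ \tfrac1{2m}\,\mathbb E\,(f_t(B)-f_t(A))^2=\sigma_t^2/m.\qquad\blacksquare$$

## 6 New approach: biased duels between candidates

### 6.1 Scores

A *score* is a vector $h\in\mathbb R^r$. It turns a probe into the number $\sum_jh_jd_j$, whose expectation we denote by $v_f(B|A)$.

**Definition 5.** Let $\kappa\in(0,1]$. A score has *margin $\kappa$* on a class $\mathcal F\subseteq\mathsf{Sub}$ if for all $f\in\mathcal F$ and all candidates $A,B$,
$$f(B|A)-(1-\kappa)\,g_f(B|A)\ \le\ v_f(B|A)\ \le\ f(B|A).\tag{5}$$

In words, the score underestimates the marginal value by at most a $1-\kappa$ fraction of the surplus.

### 6.2 The algorithm

Let $h$ have margin $\kappa$, and let $H\ge\max\{1,\|h\|_\infty\}$. Set
$$\theta=\frac\kappa4,\quad\delta=\frac\kappa{8m},\quad\alpha=\frac H\delta,\quad M=\Big\lceil\frac{3\alpha HN}\delta\Big\rceil,\quad W=M+\alpha N.$$
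The algorithm moves $M$ tokens among the candidates, much as in a Moran process. Let $z(A)$ be the current number of tokens on $A$; the initial placement is arbitrary. The algorithm also runs one copy of Exp3 on the $N$ candidates, with $\gamma=\kappa/8$.

> **Algorithm 1.** In round $t$, draw a *base* $A_t$ with $\Pr[A_t=A]=z(A)/M$. Then independently choose one of two steps.
>
> **Duel** (with probability $\theta$).
> 1. Draw a *rival* $B$ with probability $(z(B)+\alpha)/W$.
> 2. Probe $B$ under $A_t$, and compute $\sigma=\sum_jh_jd_j$.
> 3. Let $\xi=\operatorname{sign}(\sigma)$ with probability $|\sigma|/H$, and $\xi=0$ otherwise.
> 4. If $\xi=1$, move a token from $A_t$ to $B$. If $\xi=-1$ and $z(B)\ge1$, move a token from $B$ to $A_t$.
>
> **Harvest** (with probability $1-\theta$).
> 1. Obtain a candidate $B$ from Exp3, and probe $B$ under $A_t$.
> 2. Give Exp3 the reward $d_1+\dots+d_r$.

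The duel is well defined because $|\sigma|\le H\sum_jd_j\le H$. Given a base $A$ and a rival $B$, the vote $\xi$ satisfies
$$\mathbb E\,\xi=v_{f_t}(B|A)/H,\qquad\mathbb E\,\xi^2\le g_{f_t}(B|A).\tag{6}$$

A candidate without tokens is never a base, but it is still tried as a rival. This costs nothing relative to the base, because a rival occupies only spare slots.

### 6.3 Analysis

**Theorem 6.** *If $h\in\mathbb R^r$ has margin $\kappa$ on $\mathcal F$, then Algorithm 1 uses $m+r$ slots, and its regret on every sequence from $\mathcal F$ is*
$$O\big(m^2(H/\kappa)^3\,N\log(HN/\kappa)\big).$$

*Proof.* Fix a candidate $A^*$, and write $g_t,v_t$ for $g_{f_t},v_{f_t}$. Define
$$U^+=\sum_t\mathbb E\,f_t(A^*|A_t),\qquad U^-=\sum_t\mathbb E\,f_t(A_t|A^*),$$
$$V=\sum_t\mathbb E\,v_t(A^*|A_t),\qquad G=\max_B\sum_t\mathbb E\,g_t(B|A_t).$$
By (1), the regret of the bases against $A^*$ is $U^+-U^-$. By (3) and (5),
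$$V\le U^+\le mG,\qquad U^+\le V+(1-\kappa)G.\tag{7}$$

*Step 1: the drift of the tokens.* Consider the potential $\Phi=\ln(z(A^*)+\alpha)$. Condition on the history before round $t$, and write $z=z(A^*)$ and $\mathbb E_t$ for the conditional expectation. Since $\alpha\ge2$, we may use the inequality $\ln(1+y)\ge y-y^2$, valid for $|y|\le\frac12$.

If the base equals the rival, then $\xi=0$ and all marginal values vanish. So $\Phi$ changes in only two cases.

First, suppose the rival is $A^*$ and the base is $A\ne A^*$. This duel has probability $\theta\cdot\frac{z(A)}M\cdot\frac{z+\alpha}W$. The change in $z$ is at least $\xi$. By (6) and $H/\alpha=\delta$, the expected change in $\Phi$ is at least
$$\frac{v_t(A^*|A)-\delta\,g_t(A^*|A)}{H(z+\alpha)}.$$
Summing over $A$, these duels contribute at least
$$\frac\theta{WH}\,\mathbb E_t\big[v_t(A^*|A_t)-\delta\,g_t(A^*|A_t)\big].\tag{8}$$

Second, suppose the base is $A^*$ and the rival is $B\ne A^*$. This duel has probability $\theta\cdot\frac zM\cdot\frac{z(B)+\alpha}W$. Here $A^*$ loses $\xi$ tokens if $z(B)\ge1$, and $\max\{\xi,0\}\le\xi+\xi^2$ tokens otherwise. Both $v_t$ and $g_t$ are at most the corresponding marginal value. So the expected change in $\Phi$ is at least
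$$-\frac{f_t(B|A^*)}{H(z+\alpha)}\,\big(1+\delta+H\,\mathbf 1[z(B)=0]\big).$$
By the choice of $M$,
$$\frac{z(B)+\alpha}M\,\big(1+\delta+H\,\mathbf 1[z(B)=0]\big)\le(1+\delta)\frac{z(B)}M+\frac{3\alpha H}M\le(1+\delta)\frac{z(B)}M+\frac\delta N.$$
Summing over $B$ and using $z/(z+\alpha)\le1$, these duels contribute at least
$$-\frac\theta{WH}\Big[(1+\delta)\,\mathbb E_t\,f_t(A_t|A^*)+\frac\delta N\sum_Bf_t(B|A^*)\Big].\tag{9}$$

By (2) and (3), each term in the last sum satisfies
$$f_t(B|A^*)\le\mathbb E_t\big[f_t(A_t|A^*)+m\,g_t(B|A_t)\big].$$
The potential ranges over an interval of length $\ln(1+M/\alpha)$. Adding (8) and (9) over all rounds therefore gives
$$V-(1+2\delta)\,U^--\delta(m+1)\,G\ \le\ C_0:=\frac{WH}\theta\,\ln\Big(1+\frac M\alpha\Big).\tag{10}$$

*Step 2: the regret of the bases.* We claim that $V-U^-\le4\delta mG+C_0$. This is clear if $U^-\ge V$. Otherwise $U^-\le mG$ by (7), and the claim follows from (10). Using (7) again, together with $4\delta m=\kappa/2$, we obtain
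$$U^+-U^-\le(1-\kappa/2)\,G+C_0.\tag{11}$$

*Step 3: the surplus.* Imagine that a random ordering is drawn in advance for every round and every candidate. The tokens, the bases and the choice of step do not depend on Exp3. So, conditional on all randomness other than its own, Exp3 faces a fixed table of rewards.

In this table, the total reward of $B$ has expectation $(1-\theta)\sum_t\mathbb E\,g_t(B|A_t)$. Hence $\mathbb E\,G_{\max}\ge(1-\theta)G$. By (4), the expected surplus in the harvest rounds is at least
$$(1-\kappa/4)^2\,G-\frac{8N\ln N}\kappa\ \ge\ (1-\kappa/2)\,G-\frac{8N\ln N}\kappa.$$

The surplus in the duels is non-negative. Subtracting from (11), the regret against $A^*$ is at most $C_0+8N\ln N/\kappa$. Finally, $W\le2M$ and $M=O(m^2H^2N/\kappa^2)$. $\blacksquare$

## 7 Provable guarantees

It remains to construct scores with positive margin.

### 7.1 Submodular rewards

*Proof of Theorem 2(a).* Let $r=\lfloor m/2\rfloor+1$, so that $r\le m$ and $m+r\le k$. Take $h=(1,\dots,1)$, so that $v_f=g_f$ and $H=1$. By (3), condition (5) holds with $\kappa=2-m/r\ge1/m$. Apply Theorem 6. $\blacksquare$

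### 7.2 Coverage rewards

For coverage functions, a score with both positive and negative entries does much better. For $0\le j\le m$, let
$$\Gamma_j=\frac{(m+j)!\,(m-j)!}{(m!)^2}.$$
The following lemma, proved in Section 8, is used in both halves of Theorem 1.

**Lemma 7.** *Let $0\le D<m$. Among real polynomials $Q$ of degree at most $D$ with $Q(0)=1$,*
$$\min\ \sum_{x=1}^mQ(x)^2=\frac1{\Gamma_{D+1}-1}.$$
*Moreover, $\frac{2j^2}{2m+1}\le\ln\Gamma_j\le\frac{j^2}{m+1-j}$ for $0\le j\le m$.*

*Proof of Theorem 1(a).* Let $r=\lceil\sqrt{m\ln(17m)}\rceil$. If $r>m/2$, use Theorem 2(a). Otherwise
$$\ln\Gamma_{r+1}\ge\frac{2(r+1)^2}{2m+1}\ge\frac{r^2}m\ge\ln(17m).$$
So Lemma 7 gives a polynomial $Q$ of degree at most $r$ with $Q(0)=1$ and
$$|Q(x)|\le\eta:=\frac1{4\sqrt m}\le\frac r{4m}\qquad\text{for all }x\in[m].$$

Let $\pi_j(x)=\binom{m-x}j/\binom mj$. This is the probability that the first $j$ arms in a random ordering of a candidate miss a given $x$-subset of it. Newton's formula in the variable $m-x$ gives
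$$Q=\sum_{j=0}^rc_j\pi_j,\qquad c_j=\binom mj\sum_{i=0}^j(-1)^{j-i}\binom ji\,Q(m-i).$$
Here $|c_j|\le2^j\binom mj$, and $\sum_jc_j=Q(0)=1$. Define the score
$$h_i=\frac1{1+\eta}\sum_{j=i}^rc_j,\qquad i\in[r].$$
We may take $H=(2em/r)^r$, so that $\ln H=O(\sqrt m\log^{3/2}(2m))$.

Let us verify (5) with $\kappa=\frac12$. The condition is linear in $f$, so it suffices to consider the click function of a set $Y$. If $Y$ meets $A$ or misses $B$, then all terms vanish.

Otherwise let $x=|Y\cap B|\ge1$. Then $f(B|A)=1$ and $\mathbb E[d_1+\dots+d_j]=1-\pi_j(x)$. Therefore
$$v_f(B|A)=\frac1{1+\eta}\sum_{j=1}^rc_j\,(1-\pi_j(x))=\frac{1-Q(x)}{1+\eta}\ \in\ [1-2\eta,\,1].$$
Since $2\eta\le r/(2m)\le\frac12g_f(B|A)$, condition (5) holds. Apply Theorem 6. $\blacksquare$

### 7.3 Polynomial regret

*Proof of Theorem 3(a).* Run the algorithm of Theorem 2(a) at the top of the list. It uses at most $2m$ slots, and its regret is at most $C_1=n^{O(m)}$.

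Append $s$ further slots. Each has its own copy of Exp3 on the $n$ arms with $\gamma=\frac14$, and is rewarded with the increment in that slot. No slot affects the slots above it, so (4) applies to each copy conditionally on the slots above.

Fix a candidate $A^*$. Let $S_t^i$ be the set listed in round $t$ up to the $i$-th appended slot, and let $R_i=\sum_t\mathbb E[f_t(A^*)-f_t(S_t^i)]$. By submodularity,
$$\max_a\sum_tf_t(\{a\}|S_t^{i-1})\ \ge\ \frac1m\sum_tf_t(A^*|S_t^{i-1}).$$
The right-hand side has expectation at least $R_{i-1}/m$. So (4) gives
$$R_i\le\Big(1-\frac1{2m}\Big)R_{i-1}+4n\ln n.$$
It follows that $R_s\le e^{-s/(2m)}C_1+8mn\ln n$. Take $s=\lceil2m\ln C_1\rceil=O(m^2\log n)$. $\blacksquare$

## 8 Proof of Lemma 7 (extrapolation from an integer grid)

Let $\partial$ be the forward difference operator in $y$. The discrete Chebyshev polynomials are
$$\tau_j(y)=j!\;\partial^j\Big[\binom yj\binom{y-m}j\Big],\qquad0\le j<m.$$
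We use the following classical facts (Szegő, 1975, Section 2.8). The polynomial $\tau_j$ has degree $j$. These polynomials are orthogonal for the counting measure on $\{0,\dots,m-1\}$, with
$$\|\tau_j\|^2=\frac{(m+j)!}{(2j+1)\,(m-j-1)!}.$$

Since $\binom yj$ vanishes at $y=0,\dots,j-1$, only one term of the difference survives at $y=-1$. This gives $|\tau_j(-1)|=(m+j)!/m!$, and so
$$\frac{\tau_j(-1)^2}{\|\tau_j\|^2}=\frac{(2j+1)\,(m+j)!\,(m-j-1)!}{(m!)^2}=\Gamma_{j+1}-\Gamma_j.$$
Expand $Q(x)$ in the basis $\tau_j(x-1)$, $j\le D$. The Cauchy–Schwarz inequality gives
$$Q(0)^2\le(\Gamma_{D+1}-1)\sum_{x=1}^mQ(x)^2,$$
with equality for a suitable non-zero $Q$. This proves the first claim.

For the second, write $\Gamma_j=\prod_{i=1}^j\frac{m+i}{m+1-i}$. The $i$-th factor equals $\frac{1+y}{1-y}\ge e^{2y}$ with $y=\frac{2i-1}{2m+1}$. It also equals $1+\frac{2i-1}{m+1-i}\le\exp\frac{2i-1}{m+1-j}$. Both bounds follow from $\sum_{i\le j}(2i-1)=j^2$. $\blacksquare$

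## 9 Proofs of the lower bounds (too few spare slots)

### 9.1 A common construction

Suppose two kinds of candidates look the same on any $r$ arms, while their values differ by more than $r$ arms can earn. We show that this forces regret of order $\sqrt T$. The algorithm can also inspect a whole candidate, so the difference must be hidden by noise. The main point is to add noise that gives the spare slots no surplus.

**Lemma 8.** *Let $k=m+r$ with $0\le r<m$, and let $L\ge2$ and $n\ge Lm$. Let $\Lambda,\Lambda'$ be finitely supported distributions over functions $\varphi\in\mathsf{Sub}$ on the ground set $[m]$. Put $\Delta=\mathbb E_{\Lambda'}\varphi([m])-\mathbb E_\Lambda\varphi([m])$, and assume:*

(i) *for each $R\subseteq[m]$ with $|R|\le r$, the restriction of $\varphi$ to the subsets of $R$ has the same law under $\Lambda$ and $\Lambda'$;*

(ii) *$\mathbb E\,\varphi(\{a\})\le s$ for every $a$, under both distributions;*

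(iii) *$\zeta:=(1-1/L)\,\Delta-rs>0$.*

*Then every algorithm has expected regret at least $\zeta^2\sqrt T/(400Lm^3)$ on some i.i.d. sequence from $\mathsf{Sub}$. If $\Lambda$ and $\Lambda'$ are supported on click functions, then so is this sequence.*

*Proof.* Fix disjoint candidates $A_1,\dots,A_L$, called *blocks*, and identify each with $[m]$. A list contains at most one whole block, since $k<2m$. Let $\Lambda''$ be the law of the click function of one uniformly random element of $[m]$. Put $\epsilon=\zeta/(200m^3\sqrt T)$, and note that $\zeta\le\Delta\le1$.

*The instances.* For $j\in\{0,\dots,L\}$, instance $j$ generates each $f_t$ independently as follows. Draw $i\in[L]$ uniformly.

- With probability $\epsilon$, draw $\varphi$ from $\Lambda'$ if $i=j$, and from $\Lambda$ otherwise. Output the *signal function* $S\mapsto\varphi(S\cap A_i)$.
- Otherwise, draw $\varphi$ from $\frac13(\Lambda+\Lambda'+\Lambda'')$. Let $Z$ contain one independent uniform arm from each block other than $A_i$. Output the *noise function*
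$$S\mapsto\min\{\varphi(A_i),\ \varphi(S\cap A_i)+|S\cap Z|\}.$$

A noise function is a truncation of a monotone submodular function, so it lies in $\mathsf{Sub}$. It is a click function whenever $\varphi$ is. Its maximum value is $\varphi(A_i)$, and every block attains this value.

*Regret in one round.* We claim that in instance $j\ge1$, for every $S$ with $|S|\le k$,
$$\mathbb E[f_t(A_j)-f_t(S)]\ \ge\ \frac\epsilon L\,\big(\Delta\cdot\mathbf 1[A_j\not\subseteq S]-rs\big).\tag{12}$$

Suppose $S$ contains a block. Then $S$ ties with $A_j$ on every noise function. On the signal functions, this block loses $\epsilon\Delta/L$ against $A_j$, unless it is $A_j$. The remaining arms, of which there are at most $r$, add at most $\epsilon rs/L$ by (ii) and subadditivity. This gives (12).

Suppose $S$ contains no block, and let $y_i=|S\cap A_i|/m\le1-1/m$. When $\varphi$ is drawn from $\Lambda''$, the noise function has maximum $1$, and it vanishes on $S$ with probability $\prod_i(1-y_i)$.

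Since $\sum_iy_i<2$, at most three of the $y_i$ exceed $\frac12$. The others satisfy $1-y_i\ge4^{-y_i}$. So the product is at least $1/(16m^3)$. The left-hand side of (12) is then at least $(1-\epsilon)/(48m^3)-\epsilon\ge\epsilon$, which proves the claim.

*Information in one round.* Fix $S$ and $j\ge1$. Let $P_0,P_j$ be the laws of the subset feedback in instances $0$ and $j$. Let $\nu,\nu'$ be the laws of the feedback generated by $\varphi(\cdot\cap A_j)$ under $\Lambda,\Lambda'$. Then
$$P_j-P_0=\frac\epsilon L\,(\nu'-\nu).$$
If $|S\cap A_j|\le r$, this difference vanishes by (i).

Otherwise $S$ has at most $m-1$ arms outside $A_j$. So for a noise function with $i=j$, the set $S$ misses $Z$ with probability at least $1/m$. In that case the noise function agrees with $\varphi(\cdot\cap A_j)$ on all subsets of $S$. Hence $P_j\ge(\nu+\nu')/(6Lm)$, and
$$\mathrm{KL}(P_0\|P_j)\le\sum\frac{(P_0-P_j)^2}{P_j}\le\frac{6m\epsilon^2}L\sum\frac{(\nu-\nu')^2}{\nu+\nu'}\le6m\epsilon^2.$$

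*Conclusion.* By the chain rule and Pinsker's inequality, the histories in instances $0$ and $j$ are within total variation distance $\epsilon\sqrt{3mT}\le\zeta/2$. For each $t$, the events $A_j\subseteq S_t$ are disjoint. Therefore
$$\frac1L\sum_{j=1}^L\Pr\nolimits_j[A_j\subseteq S_t]\le\frac1L+\frac\zeta2.$$
By (12), the regret averaged over $j\in[L]$ is at least
$$\frac{\epsilon T}L\Big(\zeta-\frac{\Delta\zeta}2\Big)\ge\frac{\epsilon T\zeta}{2L}=\frac{\zeta^2\sqrt T}{400Lm^3}.\qquad\blacksquare$$

*Proof of Theorem 2(b).* Here $r=k-m$ satisfies $2r\le m-1$. Let $\Lambda$ and $\Lambda'$ be the point masses at $S\mapsto\min\{|S|,r\}/m$ and $S\mapsto|S|/m$. Then (i) holds, and we have $s=1/m$ and $\Delta=1-r/m$. With $L=2m$,
$$\zeta\ge\frac{m-2r}m-\frac1{2m}\ge\frac1{2m}.$$
Apply Lemma 8. $\blacksquare$

### 9.2 Proof of Theorem 1(b)

We first show that the polynomial from Section 7.2 cannot be improved much, even if its error may grow linearly in $x$.

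**Claim 9.** *Let $1\le r\le\sqrt{m\ln m}-4\sqrt m$. Every polynomial $Q$ of degree at most $r$ satisfies*
$$|Q(0)|\le\frac m{2r}\,\max_{x\in[m]}\frac{|Q(x)|}x.$$

*Proof.* Let $\lambda=\sqrt{\ln m}$; the hypothesis forces $\lambda>4$. If the claim fails, we can rescale $Q$ so that $Q(0)=1$ and $|Q(x)|\le2rx/m$ on $[m]$.

Let $\ell=\lceil\sqrt m\rceil$, let $\mathcal T_\ell$ be the Chebyshev polynomial of the first kind, and consider the Fejér kernel
$$F(x)=\frac{m\,\big(1-\mathcal T_\ell(1-2x/m)\big)}{2\ell^2x}.$$
This is a polynomial of degree $\ell-1$. We have $F(0)=1$ because $\mathcal T_\ell'(1)=\ell^2$, and $0\le F(x)\le1/x$ on $[m]$. So $QF^2$ equals $1$ at zero, and
$$\sum_{x=1}^m\big(Q(x)F(x)^2\big)^2\le\frac{4r^2}{m^2}\sum_{x\ge1}\frac1{x^2}\le\frac{7\lambda^2}m.\tag{13}$$

Let $j=r+2\ell-1$. Then $QF^2$ has degree less than $j$, and $j\le(\lambda-1)\sqrt m$. In particular, $j/m\le\lambda e^{-\lambda^2/2}\le\frac12$. By Lemma 7,
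$$\ln\Gamma_j\le\frac{j^2}{m-j}\le(\lambda-1)^2\big(1+2\lambda e^{-\lambda^2/2}\big)\le(\lambda-1)^2+1.$$
By Lemma 7 again, the sum in (13) is at least $1/\Gamma_j\ge e^{2\lambda-2}/m$. This contradicts (13), because $e^{2\lambda-2}>7\lambda^2$ for $\lambda\ge4$. $\blacksquare$

*Proof of Theorem 1(b).* We apply Lemma 8 with $L=2$ and $r=k-m$. It suffices to achieve $\zeta\ge1/(2m)$ with click functions. If $r=0$, let $\Lambda$ and $\Lambda'$ be the point masses at the click functions of $\emptyset$ and $[m]$. Then $\zeta=\frac12$.

Let $r\ge1$. View the polynomials of degree at most $r$ as a subspace of $\mathbb R^{[m]}$, with the norm $\max_x|Q(x)|/x$. By Claim 9 and the Hahn–Banach theorem, there is $\psi\in\mathbb R^{[m]}$ such that
$$Q(0)=\sum_{x=1}^m\psi(x)Q(x)\quad\text{whenever }\deg Q\le r,\qquad\sum_{x=1}^mx\,|\psi(x)|\le\frac m{2r}.$$

Let $\psi^+,\psi^-$ be the positive and negative parts of $\psi$. Taking $Q=1$ gives $\sum\psi^+=1+\sum\psi^-$. Denote this number by $1/\Delta$; then $\Delta\ge2r/m$. Define two probability distributions on $\{0,\dots,m\}$:
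$$\mu=\Delta\,(\mathbf 1_{\{0\}}+\psi^-),\qquad\mu'=\Delta\,\psi^+.$$
They agree on all polynomials of degree at most $r$. In particular they have the same mean, which equals $\frac\Delta2\sum_xx|\psi(x)|\le\Delta m/(4r)$.

To sample from $\Lambda$, draw $x\sim\mu$ and take the click function of a uniformly random $x$-subset $Y\subseteq[m]$. Define $\Lambda'$ from $\mu'$ in the same way.

For $I\subseteq R$, the probability that $Y\cap R=I$ given $x$ is, in falling factorials,
$$\frac{(x)_{|I|}\,(m-x)_{|R|-|I|}}{(m)_{|R|}}.$$
This is a polynomial of degree $|R|$ in $x$, so (i) holds. Condition (ii) holds with $s=\Delta/(4r)$. The gap in value is $\mu(0)-\mu'(0)=\Delta$. Therefore
$$\zeta=\frac\Delta2-\frac\Delta4\ge\frac1{2m}.\qquad\blacksquare$$

**Remark.** Theorem 1(b) is stated for large $m$, but Lemma 8 also applies to small $m$. In the example of Section 3.2 we have $r=1$, $s=1/m$ and $\Delta=1-1/m$. With $L=3$ this gives $\zeta=(2m-5)/(3m)$. So one spare slot is insufficient for every $m\ge3$, in contrast with Proposition 4.

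### 9.3 Proof of Theorem 3(b)

Let $q=m-j+1$ and $\rho=q/(q+1)\ge e^{-1/q}$. Define
$$w(i)=\begin{cases}\rho^i&\text{if }0\le i\le j-1,\\ \rho^{j-1}(m-i)/q&\text{if }j-1\le i\le m.\end{cases}$$
Since $1-\rho=\rho/q$, the sequence $w$ is convex and non-increasing. For a candidate $A$, let
$$f_A(S)=1-\rho^{|S\setminus A|}\,w(|S\cap A|).$$

Put $i=|S\cap A|$. The marginal value of a new arm outside $A$ is $(1-\rho)\rho^{|S\setminus A|}w(i)$. That of a new arm in $A$ is $\rho^{|S\setminus A|}(w(i)-w(i+1))$. Both are non-negative and non-increasing in $S$, so $f_A\in\mathsf{Sub}$. For $j=m$, the function $f_A$ is the average of the click functions of all $Y$ with $|Y\cap A|$ odd, so it lies in $\mathsf{Cov}$.

Draw $A$ uniformly and use $f_A$ in every round. Since $f_A(A)=1$, no round has negative regret. As long as $|S_t\cap A|<j$, the feedback is the same as for the function $f_0(S)=1-\rho^{|S|}$, and each round costs at least $\rho^k$.

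Run the algorithm on $f_0$. Its lists are then independent of $A$, and each meets $A$ in at least $j$ arms with probability at most $\binom mj(k/n)^j$. So with probability at least $\frac12$, none of the first
$$\min\Big\{T,\ \Big\lfloor\frac{(n/k)^j}{2\binom mj}\Big\rfloor\Big\}$$
lists does. On this event, the runs on $f_0$ and $f_A$ with the same internal randomness coincide during these rounds. Each of these rounds costs at least $\rho^k\ge e^{-k/q}$. $\blacksquare$

## 10 Further directions

Two gaps remain in the location of the thresholds. For submodular rewards and even $m$, we have not decided the single case $k=3m/2$. For coverage rewards, a window of width $O(\sqrt m)$ remains, and we do not know whether rates strictly between $1$ and $\sqrt T$ occur inside it.

The number of slots needed for *polynomial* regret is determined here only for submodular rewards. For coverage rewards, Theorem 3 places it between the orders $m\log n$ and $m^2\log n$. Another natural question is how many slots a polynomial-time algorithm needs to keep its regret bounded.
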